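\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,text={16.5cm,23.5cm},centering]{geometry}
\usepackage[compact,small]{titlesec}
\setlist[enumerate]{label=(\alph*),topsep=1mm,itemsep=0mm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{\Large Provable stochastic dominance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
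\noindent
We determine which dominance rules can be established by a statistical test, among the expected-utility rules that have continuous utilities and are invariant under changes of location and scale. For two independent samples from a known bounded open interval, a nontrivial rule of this kind can be proved at some pair of distributions if and only if, up to a common sign, its utilities are uniformly quasisymmetric. This identifies a one-parameter family of strongest provable rules, which are strictly stronger than almost stochastic dominance. We extend the characterization to bounded random vectors and, when the lower moments agree, to dominance of any degree. On the line, under a known bound on the $q$th moment, one exponent $p$ of the rule decides the problem: nothing can be proved if $q<p$, and the minimax separation rate is $n^{-\min\{1/2,\,1-p/q\}+o(1)}$ if $q>p$. Finally, for any class of bounded continuous utilities on a Polish space, an empirical likelihood test is valid in finite samples and is consistent wherever some test has nontrivial power. As the level tends to zero, it needs asymptotically no more observations than the best test designed for the true pair.
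\end{abstract}

\section{Introduction and motivation}

This section describes the problem, the earlier work and the results.

\subsubsection*{Dominance as the alternative hypothesis}

To conclude from data that one distribution dominates another, one has to reject the null hypothesis in
\begin{equation}\label{test}
\begin{cases}
H_0: & X_1\npreceq X_2,\\
H_1: & X_1\preceq X_2.
\end{cases}
\end{equation}
For the usual stochastic dominance (SD) this is impossible, because an event too rare to appear in the samples can destroy the ordering. See Berger (1988) and Davidson and Duclos (2013); the argument goes back to Bahadur and Savage (1956). Weaker relations have therefore been placed in $H_1$. They include dominance on a restricted range (Davidson and Duclos, 2013; Arnold et al., 2026), dominance up to contamination (\'Alvarez-Esteban et al., 2016) and transport indices (del Barrio et al., 2018).

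Ba\'illo, C\'arcamo and Mora-Corral (2024) use the \textit{almost stochastic dominance} (ASD) of Leshno and Levy (2002). This relation keeps two basic features of SD: it expresses the unanimous preference of a class of expected-utility maximizers, and it does not depend on the units of measurement. They obtain bootstrap tests for \eqref{test} with pointwise asymptotic level, and Song and Sun (2025) obtain related confidence intervals. M\"uller and Wiesel (2026) show that ASD is stable under small perturbations, and Light (2026) gives finite-sample certificates for certain multivariate relaxations.

\subsubsection*{The topic of this paper}

Each of these works chooses a relaxation and then studies it. We ask how much of SD has to be given up in the first place. The question matters because ASD gives up a great deal. It excludes every utility with unbounded or vanishing derivative, power utilities among them; see Levy (2009). Is this the price of making \eqref{test} solvable? If it is not, which are the strongest rules that data can prove, and how should they be tested?

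\subsubsection*{Our contributions}

We consider expected-utility rules with continuous utilities and two independent samples of equal size. A rule is \textit{unit-free} if it is invariant under common changes of location and scale.

\begin{enumerate}[label=(\arabic*)]
\item We characterize the unit-free rules that can be proved when the variables lie in a known open ball of $\R^d$ (Theorem~\ref{T1}). On the line, the utilities must be uniformly \textit{quasisymmetric} in the sense of Beurling and Ahlfors (1956), up to a common sign. Monotonicity is not assumed; it follows from provability.

\item The quasisymmetry constant determines the least sample size with which a rule can be proved at a pair supported in the middle third of the range (Theorem~\ref{T2}). The strongest rule available at that sample size is strictly stronger than ASD (Proposition~\ref{P1}).

\item On the line, when $k-1$ moments are equal, every nontrivial provable unit-free rule is a relaxation of $k$th-degree dominance or of its reverse. We find how many moments must be bounded in order to prove it, and the exponent of the minimax separation rate (Theorem~\ref{T3}).

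\item For every rule with bounded utilities on a Polish space, unit-free or not, one empirical likelihood test proves whatever can be proved (Theorem~\ref{T4}). It attains the optimal error exponent at every pair. At a fixed level, it needs at most a constant times the square of the optimal sample size.
\end{enumerate}

We know of no earlier necessary and sufficient condition of the type in (1) and (3). Result (4) continues the work of Hoeffding (1965), Kitamura (2001) and Canay (2010) on the large-deviation optimality of likelihood ratio tests. For general null hypotheses, Ram and Ramdas (2026) show that evidence can grow at a rate equal to the Kullback--Leibler distance to the null, when this distance is weakly lower semicontinuous. We need no semicontinuity, compactness or Glivenko--Cantelli condition, and the optimal exponent may be smaller than that distance. Relations without an expected-utility form, such as almost Lorenz dominance, are outside our scope.

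\subsubsection*{Organization of this paper}

Section~\ref{S2} contains the definitions. Section~\ref{S3} characterizes the provable unit-free rules for bounded variables. Section~\ref{S4} treats higher degrees and unbounded variables, and Section~\ref{S5} presents the optimal test. The proofs are in the Appendix.

\section{Dominance rules and provability}\label{S2}

A \textit{pair} $P=(P_1,P_2)$ consists of two Borel probability measures on a Polish space $S$. Mixtures of pairs are taken componentwise. We write
\[
P[u]=\int u\dd P_2-\int u\dd P_1 .
\]
A class $\U$ of continuous functions, the \textit{utilities}, defines a \textit{rule}, or integral stochastic order (M\"uller, 1997). The pair $P$ is \textit{ordered} if every $u\in\U$ is integrable and satisfies $P[u]\ge0$. A larger class gives a stronger rule. A class of functions on $\R^d$ is \textit{unit-free} if $u(x+r\,\cdot)\in\U$ whenever $u\in\U$, $x\in\R^d$ and $r>0$. On the line, $F_j$ denotes the distribution function of $P_j$.

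\begin{example}[First stochastic dominance]
The bounded, continuous, nondecreasing functions form a unit-free class. Its rule is $F_1\ge F_2$.
\end{example}

\begin{example}[Almost stochastic dominance]
For $0<\epsilon\le1/2$, let $\A_\epsilon$ consist of the positive multiples of the absolutely continuous functions with $\epsilon\le u'\le1-\epsilon$. This class is unit-free. Since $P[u]=\int(F_1-F_2)\dd u$, a pair with finite means is ordered if and only if
\[
\int(F_2-F_1)_+\le\epsilon\int|F_1-F_2| .
\]
This is ASD with violation ratio $\epsilon$. The least $\epsilon$ satisfying the inequality is the \textit{minimum violation ratio} (MVR).
\end{example}

\begin{example}[Quasisymmetric dominance]
For $0\le\epsilon\le1/2$, let $\Q_\epsilon$ consist of the continuous nondecreasing functions such that, for all $x\in\R$ and $h>0$,
\begin{equation}\label{qs}
\epsilon\,u(x+h)+(1-\epsilon)\,u(x-h)\ \le\ u(x)\ \le\ (1-\epsilon)\,u(x+h)+\epsilon\,u(x-h).
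\end{equation}
These decision makers accept every even-money bet that is won with probability $1-\epsilon$, and decline every one that is won with probability $\epsilon$. Equivalently, each half of any interval carries at least a fraction $\epsilon$ of the increment of $u$ over that interval. For $\epsilon>0$ this is the quasisymmetry condition of Beurling and Ahlfors (1956). The class is unit-free, and we call its rule \textit{$\epsilon$-quasisymmetric dominance}.
\end{example}

We observe independent samples $\{X_{j,i}\}_{i=1}^n$ from $P_j$, $j=1,2$. Their joint law is $P^{\otimes n}$, and $\hat P_n$ is the pair of empirical measures. A \textit{model} is a set of pairs, and $\M(S)$ is the model of all pairs on $S$. A \textit{null pair} is a pair of the model that is not ordered. A possibly randomized test $\varphi$ has \textit{level} $\alpha\in(0,1)$ if $\E_Q\varphi\le\alpha$ for every null pair $Q$.

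The rule is \textit{provable at $P$} if, for some $n$ and $\alpha$, a test of level $\alpha$ has $\E_P\varphi>\alpha$. This is a minimal demand, since the test may be designed for $P$. The rule is \textit{consistently provable at $P$} if, for every $\alpha$, there are tests of level $\alpha$ whose power at $P$ tends to one.

\section{The provable unit-free rules}\label{S3}

Let $B(x,r)$ be the open Euclidean ball, $B=B(0,1)$, and let $\omega_u(x,r)$ be the oscillation of $u$ on $B(x,r)$. For a unit-free rule, any known ball can be reduced to $B$. The \textit{margin} of a pair is
\[
m(P)=\inf\{P[u]/\omega_u(0,1):\ u\in\U,\ \omega_u(0,1)>0\}.
\]

\begin{theorem}\label{T1}
Let $\U$ be a unit-free class of continuous functions on $\R^d$, not all constant. In the model $\M(B)$, the following assertions are equivalent:
\begin{enumerate}
\item The rule is provable at some pair.
\item There are a unit vector $e$ and a constant $C>0$ such that
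\begin{equation}\label{cond}
\omega_u(x,2r)\le C\,\big(u(x+re)-u(x)\big)\qquad\text{for all }u\in\U,\ x\in\R^d,\ r>0.
\end{equation}
\end{enumerate}
When they hold, the rule is provable at $P$ if and only if $m(P)>0$, and it is then consistently provable at $P$.
\end{theorem}

On the line the condition has a simpler form.

\begin{corollary}\label{C1}
In Theorem~\ref{T1}, let $d=1$. The rule is provable at some pair if and only if $\U\subset\Q_\epsilon$ or $-\U\subset\Q_\epsilon$ for some $\epsilon>0$. In the first case it is consistently provable at every pair with $F_1\ge F_2$ and $F_1\ne F_2$. In the second case the same holds with the populations interchanged.
\end{corollary}

Thus a unit-free rule of nondecreasing utilities can be proved either at no pair or at all pairs of distinct, stochastically ordered distributions. The two bets in \eqref{qs} decide which case occurs.

They also determine the sample size. The \textit{tolerance} of a class of continuous nondecreasing functions is the largest $\epsilon\in[0,1/2]$ with $\U\subset\Q_\epsilon$. In the model $\M((-1,1))$, let $\beta_n(\alpha)$ be the supremum of the power over all tests of level $\alpha$ and all pairs supported in $[-1/3,1/3]$.

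\begin{theorem}\label{T2}
Let $\U$ be a unit-free class of continuous nondecreasing functions, not all constant, with tolerance $\epsilon$. For every $n$ and $\alpha$,
\[
\min\{1,\alpha e^{n\epsilon}\}\le\beta_n(\alpha)\le\alpha(1-\epsilon)^{-n}.
\]
\end{theorem}

Suppose that such a rule can be proved with power $\beta>\alpha$ at one of these pairs. Then it is implied by quasisymmetric dominance with $\epsilon=1-(\alpha/\beta)^{1/n}$. Conversely, quasisymmetric dominance with $\epsilon=n^{-1}\log(\beta/\alpha)$ reaches that power, provided that this value is at most $1/2$. The two values of $\epsilon$ are asymptotically equivalent. In this sense quasisymmetric dominance is the strongest rule that $n$ observations can prove.

\begin{proposition}\label{P1}
Let $0<\epsilon<1/2$.
\begin{enumerate}
\item We have $\A_\epsilon\subset\Q_\epsilon$, and both classes have tolerance $\epsilon$.
\item For $0<\gamma\le1\le\lambda$, the function $u_{\gamma,\lambda}(x)=x_+^\gamma-\lambda(-x)_+^\gamma$ belongs to $\Q_\epsilon$ whenever $\epsilon\le\gamma2^{\gamma-2}/\lambda$.
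\item There are pairs on $(-1,1)$ with arbitrarily small MVR for which $\epsilon$-quasisymmetric dominance fails.
\end{enumerate}
\end{proposition}

The bounds of Theorem~\ref{T2} are therefore the same for the two rules, although no positive violation ratio is small enough to guarantee the stronger one. At a particular pair, the stronger rule may of course need more data. By (b), $\Q_{0.17}$ already contains the square-root utility and the value function of Tversky and Kahneman (1992), for which $\gamma=0.88$ and $\lambda=2.25$. Neither belongs to any $\A_\epsilon$.

First SD is invariant under all increasing changes of scale. The next result shows that a provable rule cannot keep more of this invariance than we have required.

\begin{proposition}\label{P2}
Let $\U$ be a class of continuous functions on $\R$, not all constant. Suppose that, for every bounded open interval $I$ and all $x<y$ in $I$, the rule is provable at $(\delta_x,\delta_y)$ in $\M(I)$. Let $\Gamma$ be a group of increasing homeomorphisms of $\R$ such that $u\circ g\in\U$ for all $u\in\U$ and $g\in\Gamma$. Then only the identity of $\Gamma$ can fix two points. If $\Gamma$ is transitive, it is conjugate to a group of affine maps.
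\end{proposition}

\section{Higher degrees and unbounded variables}\label{S4}

On unbounded supports, second-degree ASD requires equal means; see Ba\'illo et al.\ (2024, Remark~1). We therefore fix an integer $k\ge1$ and $q\in(k-1,\infty]$, and consider the model
\[
\M_{k,q}=\Big\{P:\ P[x^i]=0\ \text{ for }0\le i<k,\quad \int|x|^q\dd P_j<1\ \text{ for }j=1,2\Big\}.
\]
For $q=\infty$, the last condition means that $P_j$ is concentrated on $(-1,1)$. For a unit-free rule, any other known bound can be rescaled to $1$.

For a compact interval $I$, let $rI$ be the concentric interval that is $r$ times as long. We call $\U$ \textit{$k$-doubling} if there are a sign $\sigma$ and a constant $C$ such that, for every $u\in\U$, the distributional derivative $\mu_u=\sigma u^{(k)}$ is a nonnegative measure and $\mu_u(2I)\le C\mu_u(I)$ for all $I$. Suppose that some $\mu_u$ is nonzero. For $r\ge1$, let $\Theta(r)$ be the least constant with $\mu_u(rI)\le\Theta(r)\mu_u(I)$ for all $u$ and $I$. The \textit{exponent} of the class is
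\begin{equation}\label{p}
p=k-1+\lim_{r\to\infty}\frac{\log\Theta(r)}{\log r}.
\end{equation}
We show in the Appendix that the limit exists and that $k\le p<\infty$.

A pair in $\M_{k,q}$ is \textit{properly ordered} if $P_1\ne P_2$ and
\[
\theta_P(t)=\frac{\sigma}{(k-1)!}\,P\big[(\cdot-t)^{k-1}1_{(t,\infty)}\big]\ge0\qquad\text{for all }t.
\]
This is the $k$-convex order of Denuit et al.\ (1998) or its reverse. It is first SD for $k=1$ and $\sigma=1$. For $k=2$ it is second SD if $\sigma=-1$, and the stop-loss order if $\sigma=1$.

When $q>p$, all the utilities are integrable and we set
\[
m_k(P)=\inf\{P[u]/\mu_u([-1,1]):\ u\in\U,\ \mu_u\ne0\}.
\]
Fix $0<\alpha<\beta<1$. The \textit{separation rate} $\rho_n$ is the infimum of the $\rho>0$ for which some test of level $\alpha$ has power at least $\beta$ at every $P\in\M_{k,q}$ with $m_k(P)\ge\rho$.

\begin{theorem}\label{T3}
Let $\U$ be a unit-free class of continuous functions on $\R$, not all of them polynomials of degree less than $k$, and consider the model $\M_{k,q}$. If $\U$ is not $k$-doubling, the rule is provable at no pair. If $\U$ is $k$-doubling with exponent $p$, we have the following:
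\begin{enumerate}
\item If $q<p$, the rule is provable at no pair.
\item If $q=p$, there is a properly ordered pair at which it is not provable.
\item If $q>p$, it is consistently provable at every properly ordered pair, and
\[
\rho_n=n^{-\min\{1/2,\,1-p/q\}+o(1)}.
\]
If $q>2p$, then $\rho_n$ is of exact order $n^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
ASD of degree $k$ is generated by the positive multiples of the functions with $\epsilon\le\sigma u^{(k)}\le1-\epsilon$, so its exponent is $p=k$. The threshold $q=2k$ is in line with the conditions, slightly stronger than two and four moments, that Ba\'illo et al.\ (2024) use for $k=1,2$. Theorem~\ref{T3} shows that ASD remains provable for every $q>k$, and gives the optimal rate exponent.

For $\Q_\epsilon$, iterating \eqref{qs} gives $p\le\log_2(1/\epsilon)$. When few moments are bounded, one can still go beyond ASD. By \eqref{power} below, adding $u_{\gamma,\lambda}$ and its changes of units to $\A_\epsilon$ leaves $p=1$.
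\end{remark}

\section{Testing dominance optimally}\label{S5}

We now drop the invariance. Let $\U$ be any class of bounded continuous functions on a Polish space $S$, not all constant, and take the model $\M(S)$. For pairs, write $\KL(P\|Q)=\KL(P_1\|Q_1)+\KL(P_2\|Q_2)$, and set
\[
K(P)=\inf\{\KL(P\|Q):\ Q\text{ is a null pair}\}.
\]
Then $nK(\hat P_n)$ is an empirical log-likelihood ratio for \eqref{test}. Davidson and Duclos (2013) use such a statistic for restricted dominance. Here the null pair is allowed to put mass outside the samples. We reject $H_0$ when
\begin{equation}\label{EL}
nK(\hat P_n)\ge\log\frac{(n+1)^2}{\alpha}.
\end{equation}
Given $P$, let $n^*(\alpha,\beta)$ be the least $n$ for which some test of level $\alpha$ has power at least $\beta$ at $P$. Let $n_{\rm EL}(\alpha,\beta)$ be the least sample size from which \eqref{EL} always has that power.

\begin{theorem}\label{T4}
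In this setting, the following assertions hold.
\begin{enumerate}
\item The test \eqref{EL} has level $\alpha$ for every $n$.
\item For every $P$, $K(\hat P_n)$ converges in probability to a constant $\kappa(P)\le K(P)$. The rule is provable at $P$ if and only if $\kappa(P)>0$, and then the power of \eqref{EL} tends to one.
\item If $\kappa(P)>0$ and $\beta\in(0,1)$ is fixed, then, as $\alpha\to0$,
\[
n_{\rm EL}(\alpha,\beta)\sim n^*(\alpha,\beta)\sim\frac{\log(1/\alpha)}{\kappa(P)}.
\]
\item For $0<\alpha<\beta<1$, we have $n_{\rm EL}(\alpha,\beta)\le C\,n^*(\alpha,\beta)^2$, where $C$ depends only on $\alpha$ and $\beta$.
\item If $S=B$ and $\U$ is a unit-free class satisfying \eqref{cond}, then $\kappa(P)=K(P)$.
\end{enumerate}
\end{theorem}

In particular, for ASD on a known bounded interval, \eqref{EL} is valid in finite samples and has the optimal exponent at every pair. It does not matter whether the contact set $\{F_1=F_2\}$ has positive measure, and there is no tuning parameter.

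\begin{remark}[Sharpness]
Let $S$ consist of a set $S_0$ and two isolated points $y,z$. Let $\U$ consist of the continuous functions with $u(y)=0$, $u(z)=1$ and $|u|\le A$ on $S_0$. Let $\pi_0$ be uniform on $S_0$, and consider the pairs $P=((\delta_y+\pi_0)/2,(\delta_z+\pi)/2)$.

If $S_0=[0,1]$, $A=1$ and $\pi=\pi_0$, then $P$ is at positive total variation distance from the null, but the empirical pairs are eventually null. Hence $\kappa(P)=0<K(P)$.

If $S_0$ has $L$ points, $P$ is ordered exactly when $\|\pi-\pi_0\|_1\le1/A$. There are constants $0<a<b$ such that distinguishing $\|\pi-\pi_0\|_1\le a$ from $\|\pi-\pi_0\|_1\ge b$ requires order $L/\log L$ observations (Valiant and Valiant, 2011). Take $a<1/A<b$. A test that proves all the pairs with $\|\pi-\pi_0\|_1\le a$ then needs that many. Yet each of these pairs is at a fixed total variation distance from the null, so an identity test gives $n^*=O(\sqrt L)$ (Valiant and Valiant, 2017). Thus no single test can satisfy (d) with an exponent smaller than $2$.
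\end{remark}

Computing $K(\hat P_n)$ is in general a nonconvex problem. For $\epsilon$-quasisymmetric dominance on $(-1,1)$, with $\epsilon>0$, there is a simple alternative, for which we claim validity and consistency but not optimality.

\textbf{Step 1.} Divide the interval into $2^J$ equal cells. For each cell $I$, set $V(I)=\inf_I(\hat F_1-\hat F_2)$.

\textbf{Step 2.} For each larger dyadic interval $I$, with halves $I'$ and $I''$, set
\[
V(I)=(1-\epsilon)\min\{V(I'),V(I'')\}+\epsilon\max\{V(I'),V(I'')\}.
\]

\textbf{Step 3.} Reject $H_0$ if $V((-1,1))\ge\sqrt{\log(1/\alpha)/n}$.

\begin{proposition}\label{P3}
This test has level $\alpha$ for all $n$ and $J$. If $J\to\infty$ with $n$, its power tends to one at every pair on $(-1,1)$ with $F_1\ge F_2$ and $F_1\ne F_2$.
\end{proposition}

\appendix
\section{Appendix: proofs}

Constants $c,C>0$ may change from line to line and never depend on $u$.

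\subsection{A consequence of provability}

The first part of the following lemma is the Bahadur--Savage argument.

\begin{lemma}\label{L1}
Suppose that the rule is provable at $P$.
\begin{enumerate}
\item It is provable at every pair of the model that is close enough to $P$ in total variation. In particular, these pairs are ordered.
\item If the model is $\M(S)$, there is $c>0$ such that
\begin{equation}\label{robust}
P[u]\ge c\,(u(y)-u(z))\qquad\text{for all }u\in\U\text{ and }y,z\in S.
\end{equation}
\item If the model is $\M(B)$ or $\M_{k,q}$, the rule is provable at a pair supported in some set $\{|x|\le\rho\}$, with $\rho<1$ for the models $\M(B)$ and $\M_{k,\infty}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $n$, the power of a test is continuous in total variation, and a pair at which the power exceeds the level is not null. This gives (a). For (b), apply (a) to $(1-t)P+t(\delta_y,\delta_z)$, with $t>0$ small and independent of $y$ and $z$.

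For (c), it suffices to approximate $P$ by such pairs. Move all the mass outside $\{|x|\le\rho\}$ to the origin, call the result $P'$, and let $\rho\uparrow1$ or $\rho\uparrow\infty$. This settles the case $\M(B)$. For $\M_{k,q}$, the moment bound is preserved and $P'[x^i]\to0$ for $i<k$. Fix $k$ distinct points of $(-1,1)$. By inverting a Vandermonde matrix, we obtain a signed measure $\tau$ on these points with $\int x^i\dd\tau=-P'[x^i]$ for $0\le i<k$. Its positive and negative parts have a common mass $s\to0$. The pair $(P_1'+\tau^-,P_2'+\tau^+)/(1+s)$ belongs to $\M_{k,q}$ and tends to $P$.
\end{proof}

We also use smoothing, as in Denuit and M\"uller (2002). A \textit{mollification} of $u$ is its convolution $v$ with a smooth, compactly supported probability density. If $\U$ is unit-free and $u\in\U$, then $v(x+r\,\cdot)$ is an average of members of $\U$. It therefore satisfies every inequality $\int u\dd\nu\ge0$ that holds on $\U$ for a compactly supported signed measure $\nu$.

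\subsection{Proofs for Section~\ref{S3}}

\begin{proof}[Proof of Theorem~\ref{T1}]
Assume (a). By Lemma~\ref{L1}, \eqref{robust} holds for a pair $P$ supported in $\{|x|\le\rho\}$, with $0<\rho<1$. Applying it to $u(x+r\,\cdot)$ gives $c\,\omega_u(x,r)\le\omega_u(x,\rho r)$. By iteration, for every $A\ge1$ there is $C_A$ such that
\begin{equation}\label{doub}
\omega_u(x,Ar)\le C_A\,\omega_u(x,r).
\end{equation}
Next apply \eqref{robust} to $v(x+r\,\cdot)$, where $v$ is a mollification of $u$. Divide by $r$, let $r\to0$ and take the supremum over $y,z\in B$. With $\xi=\int y\dd(P_2-P_1)(y)$, we get $\langle\nabla v,\xi\rangle\ge2c|\nabla v|$. Some $v$ is not constant, so $0<|\xi|\le2$. Put $e=\xi/|\xi|$. Then $\langle\nabla v,e+z\rangle\ge0$ for $|z|\le c$. Letting $v\to u$, we conclude that
\begin{equation}\label{cone}
\text{every }u\in\U\text{ is nondecreasing in each direction }e+z\text{ with }|z|\le c.
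\end{equation}
Let $x'=x+re/2$. By \eqref{cone}, $u(x)\le u\le u(x+re)$ on $B(x',cr/2)$. Hence, by \eqref{doub},
\[
\omega_u(x,2r)\le\omega_u(x',5r/2)\le C\,\omega_u(x',cr/2)\le C\,(u(x+re)-u(x)).
\]
This proves (b).

Now assume (b). We may take $C\ge4$, and we put $A=C/4$. The condition says that $u(x+2ry)-u(x+2rz)\le C(u(x+re)-u(x))$ for $y,z\in B$. Mollifying and letting $r\to0$ gives \eqref{cone} with $c=1/A$. Consequently, $x'=x+Are$ satisfies $u(x')\ge\sup_{B(x,r)}u$. Since $B(x,r)\subset B(x',2Ar)$, condition \eqref{cond} also gives $u(x'+Are)-u(x')\ge\omega_u(x,r)/C$. Therefore,
\[
\omega_u(x,2Ar)\ge(1+1/C)\,\omega_u(x,r).
\]
For $|x|\le1$ we have $\omega_u(x,1)\le\omega_u(0,2)\le C\omega_u(0,1)$, and so
\[
\omega_u(x,(2A)^{-j})\le C(1+1/C)^{-j}\,\omega_u(0,1),\qquad j\ge0.
\]
Thus the functions $(u-u(0))/\omega_u(0,1)$ are uniformly bounded and equicontinuous on the closed ball $\bar B$. By the Arzel\`a--Ascoli theorem, $m$ is weakly continuous on $\M(\bar B)$. In particular, $m(\hat P_n)\to m(P)$ a.s.

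Consider the test that rejects when
\begin{equation}\label{hoef}
m(\hat P_n)\ge s_n=\sqrt{\log(1/\alpha)/n}.
\end{equation}
For a null pair $Q$, fix $u$ with $Q[u]<0$. Rejection implies $\hat P_n[u]-Q[u]\ge s_n\omega_u(0,1)$. By Hoeffding's inequality, this has probability at most $e^{-ns_n^2}=\alpha$. So the rule is consistently provable whenever $m(P)>0$. By \eqref{robust}, it is not provable otherwise. Finally, \eqref{cond} shows that $(\delta_0,\delta_{e/2})$ has margin at least $1/C$, which proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Suppose that \eqref{cond} holds with $e=1$ and $C\ge4$. Then $u$ is nondecreasing. Applying \eqref{cond} at $x$ and at $x-h$, with $r=h$, shows that each half of $[x-h,x+h]$ carries at least a fraction $1/C$ of the increment. So $\U\subset\Q_{1/C}$. Likewise, $e=-1$ gives $-\U\subset\Q_{1/C}$. Conversely, two applications of \eqref{qs} give \eqref{cond} with $C=\epsilon^{-2}$.

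If $F_1\ge F_2$ and $F_1\ne F_2$, right-continuity gives $F_1-F_2\ge c$ on some dyadic subinterval of $(-1,1)$, say of generation $j$. For $u\in\Q_\epsilon$, this subinterval carries at least a fraction $\epsilon^j$ of the increment of $u$. Hence $m(P)\ge c\,\epsilon^j>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Write $g_u=u(1/3)-u(-1/3)$ and take $t\in(\epsilon,1)$. By the definition of the tolerance and a change of units, some $u\in\U$ satisfies
\[
g_u<t\,(u(1)-u(-1/3))\qquad\text{or}\qquad g_u<t\,(u(1/3)-u(-1)).
\]
Let $P$ be supported in $[-1/3,1/3]$. In the first case, replace $P_1$ by $(1-t)P_1+t\delta_z$, with $z$ close to $1$. In the second, replace $P_2$ by $(1-t)P_2+t\delta_z$, with $z$ close to $-1$. The resulting pair $Q$ has $Q[u]<0$ and $Q^{\otimes n}\ge(1-t)^nP^{\otimes n}$. The power at $P$ is therefore at most $\alpha(1-t)^{-n}$. Now let $t\downarrow\epsilon$.

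For the lower bound we may assume that $\epsilon>0$. Given any pair $Q$, put $s=1-Q_1(\{-1/3\})$ and $t=1-Q_2(\{1/3\})$. Both $u(1)-u(-1/3)$ and $u(1/3)-u(-1)$ are at most $g_u/\epsilon$, so
\[
Q[u]\ge g_u\,(1-(s+t)/\epsilon).
\]
Every null pair thus has $s+t>\epsilon$. Under such a pair, the event that all $X_{1,i}=-1/3$ and all $X_{2,i}=1/3$ has probability at most $e^{-n\epsilon}$. Reject on this event with probability $\min\{1,\alpha e^{n\epsilon}\}$. This test has level $\alpha$ and the stated power at $(\delta_{-1/3},\delta_{1/3})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
The inclusion in (a) is immediate. A function with slopes $\epsilon$ and $1-\epsilon$ on the two half-lines shows that neither tolerance exceeds $\epsilon$.

For (b), let $u=u_{\gamma,\lambda}$, let $I$ be a compact interval, and let $r\le R$ be the absolute values of its endpoints. If $0\notin I$, then $R^\gamma-r^\gamma\le R^{\gamma-1}|I|$. If $0\in I$, then $r^\gamma+R^\gamma\le2^{1-\gamma}|I|^\gamma\le2^{1-\gamma}R^{\gamma-1}|I|$. Moreover, $u'\ge\gamma R^{\gamma-1}$ a.e.\ on $I$. So every interval $I'\subset I$ satisfies
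\begin{equation}\label{power}
\frac{\int_{I'}u'}{\int_Iu'}\ge\frac{\gamma2^{\gamma-1}}{\lambda}\,\frac{|I'|}{|I|},
\end{equation}
and (b) follows by taking halves.

For (c), choose $\gamma<1$ with $\gamma2^{\gamma-2}\ge\epsilon$. Let $P_1=\delta_1$ and $P_2=(1-t)\delta_0+t\delta_L$, where $t=L^{-\gamma}/2$. Then $P[u_{\gamma,1}]=-1/2$, while the MVR equals $(1-t)/(1-t+t(L-1))$, which tends to $0$ as $L\to\infty$. A change of scale moves the pair into $(-1,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
By \eqref{robust}, for $x<y$ in $I$ there is $c>0$ such that $u(y)-u(x)\ge c\,(\sup_Iu-\inf_Iu)$ for all $u\in\U$. In particular, a nonconstant $u\in\U$ is strictly increasing; fix one.

Suppose that $g\in\Gamma$ fixes $a<b$ and moves $x$. The component of $\{y:g(y)\ne y\}$ that contains $x$ has a finite endpoint. After replacing $g$ by $g^{-1}$ if necessary, the iterates $g^j(x)$ converge. Take $I$ containing $a$, $b$, $x$ and $g(x)$, and apply the inequality above to $u\circ g^j$. We obtain
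\[
|u(g^{j+1}(x))-u(g^j(x))|\ge c\,(u(b)-u(a))>0\qquad\text{for all }j,
\]
which contradicts the continuity of $u$.

The last assertion follows from the theorem of Narens (1981) and Alper (1987). It states that a transitive group of increasing homeomorphisms of $\R$, in which only the identity fixes $N$ points for some finite $N$, is conjugate to a group of affine maps.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

\textbf{Preliminaries.} For a $k$-doubling class, $\Theta$ is finite, nondecreasing and submultiplicative. By Fekete's lemma, the limit in \eqref{p} exists and equals the infimum over $r>1$. Hence, for every $p'>p$,
\begin{equation}\label{theta}
r^{p-k+1}\le\Theta(r)\le C_{p'}\,r^{p'-k+1},\qquad r\ge1.
\end{equation}
If an interval is cut into $j$ equal closed parts, one of them has at most a fraction $2/j$ of its mass. So $\Theta(2j)\ge j/2$, and $p\ge k$.

Whenever $\mu_u=\sigma u^{(k)}$ is a measure, Taylor's formula shows that $u$ differs by a polynomial of degree less than $k$ from
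\begin{equation}\label{taylor}
u_0(x)=\frac{\sigma}{(k-1)!}\int(x-t)^{k-1}\big(1_{\{0\le t<x\}}-1_{\{x\le t<0\}}\big)\dd\mu_u(t).
\end{equation}
The function $u_0$ vanishes at $0$ and is monotone on each half-line. It satisfies $|u_0(x)|\le|x|^{k-1}\mu_u([-|x|,|x|])$. If $P\in\M_{k,q}$ integrates $u$, Fubini's theorem and the equality of moments give
\begin{equation}\label{peano}
P[u]=P[u_0]=\int\theta_P\dd\mu_u.
\end{equation}

Let $T_h^{+}$ be the pair of mutually singular probability measures on $[-h,h]$ defined by the $k$th difference
\[
T_h^{+}[u]=2^{1-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\,u\big((2i/k-1)h\big),
\]
and let $T_h^{-}$ be the reversed pair. Their two components have equal moments of all orders below $k$. The B-spline formula for finite differences gives
\begin{equation}\label{spline}
T_h^{\sigma}[u]=h^{k-1}\int\chi(t/h)\dd\mu_u(t).
\end{equation}
Here $\chi$ is a positive multiple of the density of the mean of $k$ independent uniform variables on $(-1,1)$. It is bounded, and it is bounded away from zero on compact subsets of $(-1,1)$.

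\medskip
\textbf{Necessity.} Suppose that the rule is provable somewhere. By Lemma~\ref{L1}, it is provable at a pair $P$ supported in $[-\rho,\rho]$, with $\rho<1$ if $q=\infty$. For small $c$, the pairs $(1-t)P+tT_h^{\pm}$ belong to the model and are ordered when $t=c\,h^{-q}$ and $h\ge1$. If $q=\infty$, we take instead $t=c$ and $h<1$. Hence
\begin{equation}\label{nec}
P[u]\ge t\,|T_h^{+}[u]|,\qquad u\in\U.
\end{equation}
Fix one such $h$ and apply \eqref{nec} to $v(x+r\,\cdot)$, where $v$ is a mollification of $u$. Both $P$ and $T_h^+$ annihilate the polynomials of degree less than $k$. Dividing by $r^k$ and letting $r\to0$, we get
\[
v^{(k)}(x)\,P[y^k]\ge c\,|v^{(k)}(x)|.
\]
Some $v^{(k)}$ is not zero, so $P[y^k]\ne0$; let $\sigma$ be its sign. Then $\sigma v^{(k)}\ge0$ for all $v$, and $\mu_u=\sigma u^{(k)}$ is a nonnegative measure for every $u\in\U$.

The function $\theta_P$ is bounded and vanishes outside $[-\rho,\rho]$. So \eqref{peano}--\eqref{nec} yield
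\[
t\,h^{k-1}\int\chi(s/h)\dd\mu_u(s)\le C\,\mu_u([-\rho,\rho]).
\]
If $q=\infty$, choose $\rho<\rho'<h<1$. Then $\mu_u([-\rho',\rho'])\le C\mu_u([-\rho,\rho])$. Changing units and iterating shows that $\U$ is $k$-doubling. If $q<\infty$, we get $\mu_u([-h/2,h/2])\le Ch^{q-k+1}\mu_u([-\rho,\rho])$ for all $h\ge1$. Changing units shows that $\U$ is $k$-doubling and that $p\le q$. This proves the first assertion and (a).

\medskip
\textbf{Upper bound.} Let $p<p'<q$, with $p'\ne q/2$. Let $\mathcal F$ be the class of the functions $u_0/\mu_u([-1,1])$ with $\mu_u\ne0$. By \eqref{theta}, every $f\in\mathcal F$ satisfies $|f(x)|\le C\max\{1,|x|\}^{p'}$. So the utilities are integrable, $m_k(P)=\inf_{\mathcal F}P[f]$, and $P$ is null exactly when $m_k(P)<0$. Define $\hat m=\inf_{\mathcal F}\hat P_n[f]$.

Consider one sample, with distribution function $F$, on the positive half-line. Let $t_0=0$ and $t_l=2^{l-1}$ for $l\ge1$. Put $\pi_l=1-F(t_l)$ and $D_l=\sup_{t\ge t_l}|\hat F(t)-F(t)|$. Since $f$ is monotone on this half-line and $f(0)=0$, integration by parts gives
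\[
\sup_{f\in\mathcal F}\Big|\int_{(0,\infty)}f\dd(\hat F-F)\Big|\le C\sum_{l\ge0}2^{lp'}D_l.
\]
Let $N_l$ be the number of observations above $t_l$. Since $D_l\le N_l/n+\pi_l$, we have $\E D_l\le2\pi_l$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally on $N_l$, also gives
\[
\E D_l\le C\,\E\sqrt{N_l}/n+\E|N_l/n-\pi_l|\le C\sqrt{\pi_l/n}.
\]
If $q<\infty$, then $\pi_l\le C2^{-lq}$, and we split the sum where $2^{lq}=n$. If $q=\infty$, only the term $l=0$ is present. The negative half-line is treated in the same way. Uniformly on $\M_{k,q}$, we obtain
\[
\E|\hat m-m_k(P)|\le r_n=C\,n^{-\min\{1/2,\,1-p'/q\}}.
\]
By Markov's inequality, rejecting when $\hat m\ge r_n/\alpha$ has level $\alpha$. Its power is at least $\beta$ when $m_k(P)\ge r_n/\alpha+r_n/(1-\beta)$, and it tends to one at each $P$ with $m_k(P)>0$. Letting $p'\downarrow p$ gives the upper bounds in (c).

If $P$ is properly ordered, $\theta_P$ is nonnegative and right-continuous. It is not identically zero, because its $k$th derivative is $\pm(P_2-P_1)$. So $\theta_P\ge c$ on some interval $I$. Taking $r\ge1$ with $rI\supset[-1,1]$, we get $m_k(P)\ge c/\Theta(r)>0$ from \eqref{peano}.

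\medskip
\textbf{Lower bounds.} For $|\lambda|\le1/2$, let
\[
G_\lambda=\frac{1+\lambda}2\,T_{1/2}^{\sigma}+\frac{1-\lambda}2\,T_{1/2}^{-\sigma}\in\M_{k,q}.
\]
By \eqref{spline} and doubling, there are $c_1,c_2>0$ such that $c_1\lambda\le G_\lambda[f]\le c_2\lambda$ for all $f\in\mathcal F$ and $\lambda>0$. For $\lambda>0$, the pair $G_\lambda$ is properly ordered and $G_{-\lambda}$ is null. Moreover, $\KL(G_\lambda\|G_{-\lambda})\le C\lambda^2$. By Pinsker's inequality, no test of level $\alpha$ has power $\beta$ at $G_\lambda$ when $\lambda=c/\sqrt n$ and $c$ is small. Hence $\rho_n\ge c\,n^{-1/2}$.

Now let $p\le q<\infty$ and $h\ge2$. By \eqref{theta}, \eqref{spline} and a change of units, some $f\in\mathcal F$ has $T_h^\sigma[f]\ge c_3h^p$. Put $c_4=(1-2^{-q})/2$ and $t=c_4h^{-q}$. The pair $(1-t)G_\lambda+tT_h^{-\sigma}$ belongs to the model, and it is null whenever
\[
0<c_2\lambda<c_3c_4h^{p-q}.
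\]
In that case the power at $G_\lambda$ is at most $\alpha(1-t)^{-2n}$. If $q=p$, fix a small $\lambda$ and let $h\to\infty$; this proves (b). If $q>p$, choose $h$ so that $t=c/n$, with $c$ small. This gives $\rho_n\ge c\,n^{-(1-p/q)}$ and completes the proof of (c). \qed

\subsection{Proofs for Section~\ref{S5}}

In the setting of Theorem~\ref{T4}, we may discard the constant utilities and rescale the others so that $\inf u=0$ and $\sup u=1$. For each $u$, fix a pair $W_u$ of point masses with $W_u[u]\le-1/2$. For every pair $R$, the pair $(R+3W_u)/4$ is null, so $K\le2\log4$. A null pair stays null when finitely many of its atoms are slightly moved or split. Hence $K(\hat P_n)$ is an upper semicontinuous, and thus measurable, function of the data.

The idea of the proof is that a test with power at $P$ also has power at $\hat P_N$, regarded as a population. This forces $\hat P_N$ away from the null. The argument resembles the construction of canonical testers by Goldreich and Trevisan (2003).

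\begin{lemma}\label{L2}
Let $\varphi$ be a test based on samples of size $n$. For $N\ge n$ and $s>0$, with probability at least $1-\exp(-2\lfloor N/n\rfloor s^2)$ under $P$,
\[
\E_{\hat P_N}\varphi\ge\E_P\varphi-s-n^2/N.
\]
\end{lemma}

\begin{proof}
The left-hand side averages $\varphi$ over $n$ indices drawn with replacement from each sample. A repeated index occurs with probability at most $n^2/N$. The average over distinct indices is a two-sample $U$-statistic with mean $\E_P\varphi$ and kernel in $[0,1]$. The stated bound for its lower tail is in Hoeffding (1963, Section~5).
\end{proof}

The next lemma is a form of the strong converse to Stein's lemma that is uniform over all pairs.

\begin{lemma}\label{L3}
Let $\varphi$ be a test of level $\alpha$ based on samples of size $n$. Every pair $R$ with $\E_R\varphi\ge\beta>0$ satisfies
\[
nK(R)\ge\log(1/\alpha)-C_\beta\sqrt n\,\log(4n),
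\]
where $C_\beta$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Let $Q[u]<0$ and $\KL(R\|Q)<\infty$. With $\eta=1/(4n)$, the pair $Q'=(1-3\eta)Q+\eta R+2\eta W_u$ is null. The function $\ell_j=\log(\mathrm dR_j/\mathrm dQ_j')$ is at most $\log(4n)$, and $R_j(\ell_j<-x)\le e^{-x}$ for $x>0$. So its second moment under $R_j$ is at most $\log^2(4n)+2$. Let $L$ be the log-likelihood ratio of $R^{\otimes n}$ to $(Q')^{\otimes n}$. Since $Q'\ge(1-3\eta)Q$,
\[
\E_RL\le n\KL(R\|Q)+2\log4,\qquad \Var_RL\le2n\,(\log^2(4n)+2).
\]
Put $s=\E_RL+(2\Var_RL/\beta)^{1/2}$. By Chebyshev's inequality,
\[
\alpha\ge\E_{Q'}\varphi\ge e^{-s}\,\E_R\big(\varphi1_{\{L\le s\}}\big)\ge e^{-s}\beta/2.
\]
Take logarithms and then the infimum over $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
\textit{Part (a).} We combine the dual representation of Honda and Takemura (2010) with a portfolio bound of Cover and Ordentlich (1996); compare Agrawal et al.\ (2021). Let the data come from a null pair $Q$. Choose $u$, $a$ and $b$ with $\int u\dd Q_2<a<b<\int u\dd Q_1$. Put $Z_i=u(X_{2,i})/a$ and
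\[
M_2=\max_{0\le\lambda\le1}\prod_{i=1}^n(1-\lambda+\lambda Z_i).
\]
The $Z_i$ are independent and nonnegative, with $\E Z_i\le1$. Expanding the product and maximizing term by term, we get
\[
\E M_2\le\sum_{l=0}^n\binom nl\max_{0\le\lambda\le1}\lambda^l(1-\lambda)^{n-l}\le n+1.
\]
Let $\lambda^*$ be a maximizer and $w_i=1/(n(1-\lambda^*+\lambda^*Z_i))$. The first-order conditions in the directions $\lambda=0$ and $\lambda=1$ give $\sum w_i\le1$ and $\sum w_iZ_i\le1$. Let $R_2$ put mass $w_i$ at $X_{2,i}$, and the remaining mass at a point where $u<(b-a)/2$. Then $\int u\dd R_2<(a+b)/2$, and the divergence from the second empirical measure to $R_2$ is at most $n^{-1}\log M_2$.

The same construction for the first sample, with $1-u$ and $1-b$ in place of $u$ and $a$, gives $M_1$ and $R_1$ with $\int u\dd R_1>(a+b)/2$. The pair $(R_1,R_2)$ is null, so $\exp(nK(\hat P_n))\le M_1M_2$. By independence this has mean at most $(n+1)^2$, and Markov's inequality proves (a).

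\textit{Part (d).} Let $\varphi$ have level $\alpha$ and power at least $\beta>\alpha$ at $P$, with sample size $n$. Put $s=(\beta-\alpha)/3$. By Pinsker's inequality, $\E_R\varphi\ge\alpha+s$ implies $nK(R)\ge2s^2$. So Lemma~\ref{L2} gives, for $N\ge n^2/s$,
\begin{equation}\label{transfer}
P^{\otimes N}\big(K(\hat P_N)\ge2s^2/n\big)\ge1-\exp(-2\lfloor N/n\rfloor s^2).
\end{equation}
If $N\ge Cn^2$, then $N/n\ge\max\{C,\sqrt{CN}\}$. For $C$ large, depending only on $\alpha$ and $\beta$, the right-hand side of \eqref{transfer} is at least $\beta$ and $2s^2N/n\ge\log((N+1)^2/\alpha)$. This proves (d).

\textit{Part (b).} By the Hewitt--Savage zero-one law, $\liminf_NK(\hat P_N)$ is a.s.\ equal to a constant $\kappa$. If $\kappa>0$, the power of \eqref{EL} tends to one. Conversely, if the rule is provable at $P$, then \eqref{transfer} and the Borel--Cantelli lemma give $\kappa>0$.

Let $\varphi$ be any test of level $\alpha$ and sample size $n$, with $\E_P\varphi\ge\beta>0$. By Lemma~\ref{L2} and the Borel--Cantelli lemma, a.s.\ $\E_{\hat P_N}\varphi\ge\beta/2$ for all large $N$. Lemma~\ref{L3}, applied to $R=\hat P_N$, then gives
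\begin{equation}\label{converse}
n\kappa\ge\log(1/\alpha)-C_{\beta/2}\sqrt n\,\log(4n).
\end{equation}
By (a), the test that rejects when $K(\hat P_n)\ge x$ has level $(n+1)^2e^{-nx}$. For $x>\kappa$, \eqref{converse} shows that its power at $P$ tends to zero. Hence $K(\hat P_n)\to\kappa$ in probability. For $0<x<\kappa$ its power tends to one, and Lemma~\ref{L3} with $R=P$ gives $x\le K(P)$. So $\kappa\le K(P)$.

\textit{Part (c).} By \eqref{converse}, $n^*\ge(1-o(1))\log(1/\alpha)/\kappa$. Fix $\delta\in(0,\kappa/2)$. There is $n_0$, independent of $\alpha$, such that for $n\ge n_0$ we have $2\log(n+1)\le\delta n$, and $K(\hat P_n)\ge\kappa-\delta$ with probability at least $\beta$. Therefore,
\[
n^*\le n_{\rm EL}\le\max\{n_0,\lceil\log(1/\alpha)/(\kappa-2\delta)\rceil\}.
\]
Let $\alpha\to0$ and then $\delta\to0$.

\textit{Part (e).} In the proof of Theorem~\ref{T1} we saw that $m$ is weakly continuous on $\M(\bar B)$. So $\mathcal N=\{Q\in\M(\bar B):m(Q)\le0\}$ is compact, and it contains the null pairs. Since $\KL$ is jointly lower semicontinuous, $\bar K(R)=\inf_{Q\in\mathcal N}\KL(R\|Q)$ is lower semicontinuous. Hence $\kappa(P)\ge\liminf_n\bar K(\hat P_n)\ge\bar K(P)$.

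Given $Q\in\mathcal N$ and $\eta\in(0,1)$, choose $u$ with $Q[u]<\eta/4$. Move the mass of $Q$ on the unit sphere slightly inward, keeping this inequality. This does not increase $\KL(P\|Q)$, because $P$ is concentrated on $B$. Then $(1-\eta)Q+\eta W_u$ is null, so $K(P)\le\KL(P\|Q)-2\log(1-\eta)$. It follows that $K(P)\le\bar K(P)\le\kappa(P)$, and (b) gives equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P3}]
For $u\in\Q_\epsilon$, induction from the smallest cells gives $\int_I(\hat F_1-\hat F_2)\dd u\ge V(I)\int_I\mathrm du$. So $V((-1,1))\le m(\hat P_n)$, and the level follows from that of \eqref{hoef}. The value $V((-1,1))$ is a nondecreasing function of $\hat F_1-\hat F_2$, and it is $1$-Lipschitz in the supremum norm. With $c$ and $j$ as in the proof of Corollary~\ref{C1}, its population version is at least $c\,\epsilon^j$ for all $J\ge j$. The Glivenko--Cantelli theorem completes the proof.
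\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Agrawal, S., Juneja, S. and Koolen, W.M. (2021). Regret minimization in heavy-tailed bandits. \textit{Proceedings of COLT}.
\item Alper, T.M. (1987). A classification of all order-preserving homeomorphism groups of the reals that satisfy finite uniqueness. \textit{J. Math. Psych.}, 31, 135--154.
\item \'Alvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A. and Matr\'an, C. (2016). A contamination model for the stochastic order. \textit{TEST}, 25, 751--774.
\item Arnold, S., Choe, Y.J., Scarsini, M. and Tsetlin, I. (2026). Betting on bets: anytime-valid tests for stochastic dominance. arXiv:2604.21851.
\item Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Ann. Math. Statist.}, 27, 1115--1122.
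\item Ba\'illo, A., C\'arcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.
\item Berger, R.L. (1988). A nonparametric, intersection-union test for stochastic order. In \textit{Statistical Decision Theory and Related Topics IV}, vol.~2. Springer.
\item Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. \textit{Acta Math.}, 96, 125--142.
\item Canay, I.A. (2010). EL inference for partially identified models: large deviations optimality and bootstrap validity. \textit{J. Econometrics}, 156, 408--425.
\item Cover, T.M. and Ordentlich, E. (1996). Universal portfolios with side information. \textit{IEEE Trans. Inform. Theory}, 42, 348--363.
\item Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. \textit{Econometric Rev.}, 32, 84--125.
\item del Barrio, E., Cuesta-Albertos, J.A. and Matr\'an, C. (2018). An optimal transportation approach for assessing almost stochastic order. In \textit{The Mathematics of the Uncertain}. Springer.
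\item Denuit, M., Lef\`evre, C. and Shaked, M. (1998). The $s$-convex orders among real random variables, with applications. \textit{Math. Inequal. Appl.}, 1, 585--613.
\item Denuit, M. and M\"uller, A. (2002). Smooth generators of integral stochastic orders. \textit{Ann. Appl. Probab.}, 12, 1174--1184.
\item Goldreich, O. and Trevisan, L. (2003). Three theorems regarding testing graph properties. \textit{Random Structures Algorithms}, 23, 23--57.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58, 13--30.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \textit{Ann. Math. Statist.}, 36, 369--401.
\item Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \textit{Proceedings of COLT}.
\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \textit{Econometrica}, 69, 1661--1672.
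\item Leshno, M. and Levy, H. (2002). Preferred by ``all'' and preferred by ``most'' decision makers: almost stochastic dominance. \textit{Management Sci.}, 48, 1074--1085.
\item Levy, M. (2009). Almost stochastic dominance and stocks for the long run. \textit{European J. Oper. Res.}, 194, 250--257.
\item Light, B. (2026). Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560.
\item M\"uller, A. (1997). Stochastic orders generated by integrals: a unified study. \textit{Adv. Appl. Probab.}, 29, 414--428.
\item M\"uller, A. and Wiesel, J. (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.
\item Narens, L. (1981). On the scales of measurement. \textit{J. Math. Psych.}, 24, 249--275.
\item Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.
\item Song, X. and Sun, Z. (2025). Almost dominance: inference and application. arXiv:2312.02288.
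\item Tversky, A. and Kahneman, D. (1992). Advances in prospect theory: cumulative representation of uncertainty. \textit{J. Risk Uncertain.}, 5, 297--323.
\item Valiant, G. and Valiant, P. (2011). The power of linear estimators. \textit{Proceedings of FOCS}.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \textit{SIAM J. Comput.}, 46, 429--455.
\end{list}}

\end{document}
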